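\documentclass[12pt,reqno]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A short proof of the limit theorem for sample covariances of BEKK-ARCH processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stationary BEKK-ARCH process with Gaussian innovations, whose coefficient matrices contract in some moment and whose marginals have Pareto-like tails with possibly different indices $\alpha_i$. Provided that no $\alpha_i\alpha_j/(\alpha_i+\alpha_j)$ equals $1$ or $2$, the normalized entries of the sample covariance matrix converge jointly to stable or Gaussian limits. Pedersen and Wintenberger obtained this from point process convergence, under a joint regular variation condition and a variance condition on the small values. We derive it from a one-step recursion for characteristic functions, which treats all entries at once and needs no point processes, mixing or blocking. The variance condition is not used, and an appendix shows that the joint regular variation follows from the other assumptions.
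\end{abstract}

\noindent\emph{AMS 2020 subject classifications:} 60F05, 60G70, 60H25, 62M10.

\noindent\emph{Keywords and phrases:} Multivariate ARCH, stochastic recurrence equations, sample covariance, stable limit, coupling, regular variation.

\section{Introduction}\label{sec:intro}

This paper gives a short proof of the limit theorem of Pedersen and Wintenberger (2018, Theorem 4.2) for the sample covariance matrix of the BEKK-ARCH process of Engle and Kroner (1995),
\begin{equation}\label{eq:bekk}
X_t=H_t^{1/2}Z_t,\qquad H_t=C+\sum_{k=1}^l A_kX_{t-1}X_{t-1}^\T A_k^\T .
\end{equation}
Here the $Z_t$ are i.i.d.\ $N(0,I_d)$, $C$ is positive definite, and $A_1,\dots,A_l$ are real $d\times d$ matrices. We refer to that paper as PW and follow the numbering of its October 2017 version. As PW observed, \eqref{eq:bekk} has the same transition kernel as the stochastic recurrence equation
\begin{equation}\label{eq:sre}
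X_t=M_tX_{t-1}+Q_t,\qquad M_t=\sum_{k=1}^l m_{kt}A_k,
\end{equation}
where all the variables $m_{kt}\sim N(0,1)$ and $Q_t\sim N(0,C)$ are independent. We work with \eqref{eq:sre} and put $\Pi_t=M_t\cdots M_1$, $\Pi_0=I_d$. Two assumptions of PW are in force throughout. The first is
\begin{equation}\label{eq:mom}
\lim_{t\to\infty}\E[\|\Pi_t\|^{p_0}]^{1/t}<1\quad\text{for some }p_0>0 .
\end{equation}
The second concerns the stationary solution.
\begin{description}
\item[Condition M] There are $\alpha_i,c_i>0$ such that $\Pb(\pm X_{0,i}>x)\sim c_ix^{-\alpha_i}$ as $x\to\infty$, for $i=1,\dots,d$.
\end{description}
Let $\alpha_{ij}=\alpha_i\alpha_j/(\alpha_i+\alpha_j)$, and exclude the values $\alpha_{ij}\in\{1,2\}$. The theorem says that the normalized entries of $\Gamma_n=n^{-1}\sum_{t=1}^nX_tX_t^\T$ converge jointly, that the limit of entry $(i,j)$ is stable with index $\alpha_{ij}\wedge2$, and that the diagonal limits are non-degenerate. PW also assume vector scaling regular variation (VSRV), recalled in Section \ref{sec:vsrv}, and a variance condition on the small values when $1<\alpha_{ij}<2$.

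Their proof passes through geometric ergodicity, the tail chain, anti-clustering, positivity of an extremal index and convergence of point processes, and then follows Davis and Hsing (1995) and Davis and Mikosch (1998). Other methods are available when there is a single tail index. Mirek (2011) and Gao et al.\ (2015) use spectral perturbation of Fourier operators. Bartkiewicz et al.\ (2011), following Jakubowski (1993, 1997), cut the sum into long blocks and telescope the characteristic function of a block; see also Mikosch and Wintenberger (2014). Closest to us is Matsui et al.\ (2023). They use the block method for an index in $(0,2)\setminus\{1\}$, and verify its mixing and anti-clustering conditions by coupling. These methods already avoid conditions on the small values.

We take the telescoping increments from the block method, and the coupling from the theory of iterated random functions (Wu and Shao, 2004). The simplification is to apply them to the whole sum. If $\varphi_k$ is the characteristic function of the first $k$ normalized summands, a single identity gives
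\[
\varphi_{k+1}\approx(1+\psi/n)\varphi_k,\qquad\text{and hence}\qquad \varphi_n\to e^{\psi}.
\]
No block length has to be chosen and no mixing condition has to be checked. The identity is indifferent to the tail indices, so the stable limits, the Gaussian limits and their joint convergence are obtained together. Apart from textbook facts, the proof is self-contained.

Section \ref{sec:stat} proves the coupling estimate, and Section \ref{sec:vsrv} puts the VSRV assumption in the form we use. Section \ref{sec:cov} contains the recursion and the theorem, and Section \ref{sec:concl} concludes. For a process that is VSRV in the sense of PW's Definition 3.1, these sections are the entire proof. The appendix shows that the regular variation we need follows from \eqref{eq:mom} and Condition M. It thereby also covers the weaker reading of PW's hypothesis, in which only the law of $X_0$ is VSRV.

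Notation: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_2$ the norm of $L^2(\Pb)$. The standard basis of $\R^d$ is $e_1,\dots,e_d$. The constants $K<\infty$ and $\rho\in(0,1)$ may change from line to line, but never depend on $n$ or $t$. Note that $1/\alpha_{ij}=1/\alpha_i+1/\alpha_j$.

\section{The stationary solution and a coupling}\label{sec:stat}

\subsection{Contraction up to the tail index}

By \eqref{eq:mom}, $\Pi_t\to0$ almost surely, and the unique stationary law is that of the convergent series $X_t=\sum_{k\ge0}M_t\cdots M_{t-k+1}Q_{t-k}$. Given $\mathcal M=\sigma(M_t:t\in\mathbb Z)$, this process is centered Gaussian, with
\begin{equation}\label{eq:gauss}
\Var(u^\T X_t\mid\mathcal M)=\sum_{k\ge0}\big|C^{1/2}(M_t\cdots M_{t-k+1})^\T u\big|^2,\qquad u\in\R^d .
\end{equation}
Let $P_i$ be the orthogonal projection onto the linear space
\[
V_i=\{u\in\R^d:\Pb(|u^\T X_0|>x)=O(x^{-\alpha_i})\text{ as }x\to\infty\}.
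\]
Then $e_i\in V_i$, and $\Pb(|P_iX_0|>x)\le Kx^{-\alpha_i}$ for all $x>0$.

\begin{lem}\label{lem:contr}
We have $P_i\Pi_t=P_i\Pi_tP_i$. For $0<p<\alpha_i$, we have $\E\|P_i\Pi_t\|^p\le K\rho^t$.
\end{lem}

\begin{proof}
Let $u\in V_i$. Given $X_0$, the variable $u^\T X_1$ is centered normal with variance at least $(u^\T A_kX_0)^2$. Hence $\Pb(|u^\T A_kX_0|>x)\le K\Pb(|u^\T X_1|>x)$, and $A_k^\T u\in V_i$ for every $k$. This gives the first claim.

Take $q\in(p,\alpha_i)$. By \eqref{eq:gauss}, $\E|\Pi_t^\T u|^q\le K\E|u^\T X_t|^q$, so $\sup_t\E\|P_i\Pi_t\|^q<\infty$. The moment of order $p\wedge p_0$ decays geometrically by \eqref{eq:mom}. Interpolate between the two by H\"older's inequality.
\end{proof}

\subsection{The coupling}

Let $X_0^*$ be a copy of $X_0$ that is independent of everything else, and put $X_t^*=M_tX_{t-1}^*+Q_t$ for $t\ge1$. The process $(X_t^*)_{t\ge0}$ has the law of $(X_t)_{t\ge0}$ and is independent of $X_0$. Write $\E_0$ for expectation given $(X_0,X_0^*)$, and set
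\[
W=1+\max_i\big(|P_iX_0|\vee|P_iX_0^*|\big)^{\alpha_i},\qquad
\Delta_{t,ij}=X_{t,i}X_{t,j}-X^*_{t,i}X^*_{t,j}.
\]
We have $\Pb(W>y)\le K/y$ for all $y>0$. Integrating this bound gives
\begin{equation}\label{eq:W}
\E W^\kappa<\infty,\qquad \sup_n\,n\,\E\big[(W/n)^{\kappa}\wedge(W/n)^{\kappa'}\big]<\infty,\qquad 0\le\kappa<1<\kappa' .
\end{equation}

\begin{lem}\label{lem:coup}
For $0<s<1$ and $t\ge1$,
\begin{equation}\label{eq:coup}
\E_0|X_{t,i}|^{s\alpha_i}\le K(1+\rho^tW^s),\qquad \E_0|\Delta_{t,ij}|^{s\alpha_{ij}}\le K\rho^tW^s .
\end{equation}
\end{lem}

\begin{proof}
Write $X_t=\Pi_tX_0+B_t$ and $X_t^*=\Pi_tX^*_0+B_t$, where $(\Pi_t,B_t)$ is independent of $(X_0,X_0^*)$. Since $e_i^\T\Pi_t=e_i^\T P_i\Pi_tP_i$, Lemma \ref{lem:contr} gives
\[
\E_0|e_i^\T\Pi_tX_0|^{s\alpha_i}+\E_0|e_i^\T\Pi_tX^*_0|^{s\alpha_i}\le K\rho^tW^s .
\]
In particular $B_{t,i}=X_{t,i}-e_i^\T\Pi_tX_0$ has moments of order $s\alpha_i$ bounded in $t$. The first estimate follows, for $X^*$ as well as for $X$, and so does $\E_0|X_{t,i}-X^*_{t,i}|^{s\alpha_i}\le K\rho^tW^s$. Finally,
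\[
\Delta_{t,ij}=(X_{t,i}-X^*_{t,i})X_{t,j}+X^*_{t,i}(X_{t,j}-X^*_{t,j}).
\]
Apply H\"older's inequality to each term, with the conjugate exponents $\alpha_i/\alpha_{ij}$ and $\alpha_j/\alpha_{ij}$.
\end{proof}

\section{Vector scaling regular variation}\label{sec:vsrv}

Let $D_n=\operatorname{diag}(n^{-1/\alpha_1},\dots,n^{-1/\alpha_d})$ and $\mathbf X_{n,m}=(D_nX_1,\dots,D_nX_m)$. Joint regular variation enters our proof in the following form.
\begin{description}
\item[Condition V] For each $m\ge1$, the measures $n\Pb(\mathbf X_{n,m}\in\cdot)$ converge vaguely on $\R^{dm}\setminus\{0\}$ to a Radon measure $\mu_m$.
\end{description}
Put $N(x)=\max_{t,i}|x_{t,i}|^{\alpha_i}$ for $x\in\R^{dm}$. Under Condition V,
\begin{equation}\label{eq:ext}
n\E g(\mathbf X_{n,m})\to\int g\,d\mu_m\quad\text{if $g$ is continuous and }|g|\le K(N^\kappa\wedge N^{\kappa'}),
\end{equation}
where $0\le\kappa<1<\kappa'$. Indeed, $n\Pb(N(\mathbf X_{n,m})>y)\le K/y$, so the regions $N<\delta$ and $N>1/\delta$ contribute $O(\delta^{\kappa'-1}+\delta^{1-\kappa})$, uniformly in $n$.

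Let $\|x\|_\alpha=\max_ic_i^{-1}|x_i|^{\alpha_i}$. PW call the process VSRV if, for every $k\ge0$, the law of
\[
\big((c_ir)^{-1/\alpha_i}X_{t,i}\big)_{0\le t\le k,\,1\le i\le d}\qquad\text{given }\|X_0\|_\alpha>r
\]
converges weakly as $r\to\infty$, to that of a tail process $(Y_0,\dots,Y_k)$. The next statement adapts an observation of Basrak and Segers (2009).

\begin{prop}\label{prop:V}
If the process is VSRV, then Condition V holds.
\end{prop}

\begin{proof}
By Condition M, $r\Pb(\|X_0\|_\alpha>r)$ is bounded, and $r\Pb(|X_{0,1}|^{\alpha_1}>c_1ry)\to2/y$. For all but countably many $y>1$, the ratio of the second quantity to the first converges, by the case $k=0$. Hence $r\Pb(\|X_0\|_\alpha>r)$ converges. Taking $r$ to be a small multiple of $n$, we see that $n\E g(\mathbf X_{n,m})$ converges whenever $g$ is bounded, continuous, and zero for $x_1$ near $0$.

Now let $g$ be continuous with compact support away from $0$, and put $x_t'=(1-\delta/|x_t|)_+x_t$. Then $g(x')$ is the sum over $t\le m$ of
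\[
g(0,\dots,0,x_t',x'_{t+1},\dots,x'_m)-g(0,\dots,0,0,x'_{t+1},\dots,x'_m).
\]
By stationarity, the previous case applies to each term. As $\delta\to0$, $g(x')\to g(x)$ uniformly, and both vanish on a fixed neighborhood of $0$. So $n\E g(\mathbf X_{n,m})$ converges.
\end{proof}

If only $Y_0$ is assumed to exist, the rest of the tail process has to be constructed. The usual tail chain argument does this when $(A_k)_{ij}=0$ for all $k$ whenever $\alpha_i>\alpha_j$; see Mentemeier and Wintenberger (2022, Proposition 3.5). Proposition \ref{prop:auto} in the appendix gives Condition V without this restriction, and without assuming that $Y_0$ exists.

\section{Sample covariances}\label{sec:cov}

\subsection{A recursion for characteristic functions}

Let $f_n:\R^d\to\R$ be measurable. Suppressing $n$ in the notation, put
\[
\xi_t=f_n(X_t),\quad \xi_t^*=f_n(X_t^*),\quad T_k=\xi_1+\dots+\xi_k,\quad \varphi_k=\E e^{\ii T_k},\quad \eta=e^{\ii\xi_0}-1 .
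\]

\begin{lem}\label{lem:rec}
Suppose that
\begin{enumerate}
\item[(a)] $\sum_{t\ge1}|\xi_t-\xi_t^*|\to0$ in probability as $n\to\infty$;
\item[(b)] $n\sum_{t>m}\E\big[|\eta|\,(|\xi_t-\xi_t^*|\wedge2)\big]\le\varepsilon_m<\infty$ for all $n\ge1$, $m\ge0$, where $\varepsilon_m\to0$;
\item[(c)] $\psi_m=\lim_{n\to\infty}n(\varphi_m-1)$ exists and is finite for every $m\ge0$.
\end{enumerate}
Then $\lambda_m=\psi_{m+1}-\psi_m$ has a limit $\psi$, with $|\psi-\lambda_m|\le\varepsilon_m$, and $\varphi_n\to e^\psi$ as $n\to\infty$.
\end{lem}

\begin{proof}
By stationarity, $\varphi_{k+1}-\varphi_k=\E[\eta e^{\ii T_k}]$. Fix $m$. For $k\ge m$ let
\[
w(x)=\E[e^{\ii T_{k-m}}\mid X_0=x]-\varphi_{k-m}.
\]
The variable $w(X_m^*)$ is centered and independent of $\eta$. With the Markov property this gives
\begin{align}
&\varphi_{k+1}-\varphi_k-(\varphi_{m+1}-\varphi_m)\varphi_{k-m}=\E[\eta e^{\ii T_m}w(X_m)]\notag\\
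&\qquad=\E\big[\eta e^{\ii T_m}\big(w(X_m)-w(X^*_m)\big)\big]+\E\big[\eta\,w(X_m^*)\,(e^{\ii T_m}-1)\big].\label{eq:key}
\end{align}
The difference $w(X_m)-w(X_m^*)$ is the conditional expectation of
\[
e^{\ii(\xi_{m+1}+\dots+\xi_k)}-e^{\ii(\xi^*_{m+1}+\dots+\xi^*_k)}
\]
given both chains up to time $m$. So the first term in \eqref{eq:key} has modulus at most $\varepsilon_m/n$, by (b).

By Cauchy--Schwarz and independence, the second term has modulus at most
\[
\|\eta\|_2\,\|w(X_0)\|_2\,\|e^{\ii T_m}-1\|_2\le m\|\eta\|_2^2\,\|w(X_0)\|_2 .
\]
Here $\|\eta\|_2^2=2\operatorname{Re}(1-\varphi_1)=O(1/n)$ by (c). Also $w(X_0)$ is the conditional expectation of $e^{\ii T_{k-m}}-e^{\ii(\xi_1^*+\dots+\xi^*_{k-m})}$ given $X_0$, so $\|w(X_0)\|_2\to0$ uniformly in $k$, by (a). Altogether,
\begin{equation}\label{eq:rec}
\sup_{k\ge m}\big|n(\varphi_{k+1}-\varphi_k)-\lambda_m\varphi_{k-m}\big|\le\varepsilon_m+o(1),\qquad n\to\infty.
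\end{equation}

For fixed $k$ this gives $|\lambda_k-\lambda_m|\le\varepsilon_m$, so $\psi$ exists. For $m=0$ it gives $\sup_k|\varphi_{k+1}-\varphi_k|=O(1/n)$, so we may replace $\varphi_{k-m}$ by $\varphi_k$ in \eqref{eq:rec}. Thus
\[
|\varphi_{k+1}-(1+\lambda_m/n)\varphi_k|\le(\varepsilon_m+o(1))/n\qquad\text{uniformly in }k\ge m.
\]
Iterating from $\varphi_m=1+o(1)$ yields $\limsup_n|\varphi_n-e^{\lambda_m}|\le\varepsilon_me^{|\lambda_m|}$. Let $m\to\infty$.
\end{proof}

\subsection{The limit theorem}

Put $\beta_{ij}=\alpha_{ij}\wedge2$, so that $n^{1-1/\beta_{ij}}=\sqrt n\wedge n^{1-1/\alpha_{ij}}$. Put $\gamma_{ij}=\E[X_{0,i}X_{0,j}]$ if $\alpha_{ij}>1$, and $\gamma_{ij}=0$ otherwise. The mean is finite because $|X_{0,i}X_{0,j}|\le W^{1/\alpha_{ij}}$.

\begin{thm}\label{thm:main}
Let $(X_t)$ be the stationary solution of \eqref{eq:bekk}. Assume \eqref{eq:mom} and Condition M, with $\alpha_{ij}\notin\{1,2\}$ for all $i,j$. Then
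\[
\Big(n^{1-1/\beta_{ij}}\big((\Gamma_n)_{ij}-\gamma_{ij}\big)\Big)_{1\le j\le i\le d}\ \xrightarrow{d}\ S,\qquad n\to\infty,
\]
where each $S_{ij}$ is $\beta_{ij}$-stable and each $S_{ii}$ is non-degenerate.
\end{thm}

\begin{proof}
Condition V holds, by Proposition \ref{prop:V} if the process is assumed VSRV, and by Proposition \ref{prop:auto} in general. Let $\theta=(\theta_{ij})_{j\le i}$ range over a bounded set, on which the constants below are uniform. We apply Lemma \ref{lem:rec} to
\[
f_n(x)=\sum_{j\le i}\theta_{ij}n^{-1/\beta_{ij}}(x_ix_j-\gamma_{ij}).
\]
Then $\varphi_n$ is the characteristic function at $\theta$ of the vector in the theorem. Call a pair $(i,j)$ \emph{heavy} if $\alpha_{ij}<2$ and \emph{light} if $\alpha_{ij}>2$. Choose $s\in(1/2,1)$ so close to $1/2$ that
\[
s\alpha_{ij}\le1\ \text{ for heavy pairs},\qquad s+1/\alpha_{ij}<1\ \text{ for light pairs}.
\]

\emph{Conditions (a) and (b).} By \eqref{eq:coup} and the Borel--Cantelli lemma, $\Delta_{t,ij}$ decays geometrically almost surely. This gives (a).

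Each term of $\xi_0$ is at most $K(W/n)^{1/\beta_{ij}}$ in modulus, so $|\eta|\le K(1\wedge(W/n)^{1/2})$. For a heavy pair we use $y\wedge1\le y^{s\alpha_{ij}}$, then \eqref{eq:coup} and \eqref{eq:W}:
\[
n\E\big[|\eta|\,(n^{-1/\alpha_{ij}}|\Delta_{t,ij}|\wedge1)\big]\le K\rho^t\,n\E\big[(W/n)^s\wedge(W/n)^{s+1/2}\big]\le K\rho^t .
\]
For a light pair we use \eqref{eq:coup} with $1/\alpha_{ij}$ in place of $s$:
\[
n\E\big[|\eta|\,n^{-1/2}|\Delta_{t,ij}|\big]\le K\rho^t\,\E W^{1/2+1/\alpha_{ij}}\le K\rho^t .
\]
Hence (b) holds with $\varepsilon_m=K\rho^m$.

\emph{Condition (c).} Fix $m\ge1$; in this step $K$ may depend on $m$. Split $T_m=n^{-1/2}U+H$ into its light and heavy parts. The variable $U$ is centered, square integrable and does not depend on $n$. Hence $n\E[e^{\ii U/\sqrt n}-1]\to-\frac12\Var U$.

For the heavy part, let $F(x)=\sum_{\text{heavy}}\theta_{ij}\sum_{t=1}^mx_{t,i}x_{t,j}$, and let $F_+$ consist of those terms of $F$ with $\alpha_{ij}>1$. Then
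\[
H=F(\mathbf X_{n,m})-b_n,\qquad b_n=\E F_+(\mathbf X_{n,m})=O(n^{-s}).
\]
The function $g=e^{\ii F}-1-\ii F_+$ is bounded in modulus both by $2+|F_+|$ and by $|F-F_+|+F^2/2$. Since $|x_{t,i}x_{t,j}|\le N^{1/\alpha_{ij}}$ and $\alpha_{ij}\ne1$, it meets the growth condition in \eqref{eq:ext}. As $b_n^2=o(1/n)$,
\[
n\E[e^{\ii H}-1]=n\Big(e^{-\ii b_n}\big(1+\ii b_n+\E g(\mathbf X_{n,m})\big)-1\Big)\to\int g\,d\mu_m .
\]

To combine the two parts, put $W'=1+N(X_1,\dots,X_m)$, which also satisfies \eqref{eq:W}. We have $|e^{\ii H}-1|\le K(W'/n)^s$, and so
\[
n\E\big|(e^{\ii U/\sqrt n}-1)(e^{\ii H}-1)\big|\le Kn^{1/2-s}\sum_{\text{light}}\E (W')^{s+1/\alpha_{ij}}\to0 .
\]
Thus (c) holds with
\begin{equation}\label{eq:psi}
\psi_m(\theta)=-\tfrac12\Var U+\int\big(e^{\ii F}-1-\ii F_+\big)\,d\mu_m .
\end{equation}

\emph{Convergence and stability.} Lemma \ref{lem:rec} gives $\varphi_n\to e^{\psi(\theta)}$, where
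\[
\psi=\lim_m(\psi_{m+1}-\psi_m)=\lim_m\psi_m/m\qquad\text{uniformly on bounded sets}.
\]
Each $\psi_m$ is continuous by dominated convergence, so $\psi$ is continuous. By L\'evy's theorem we have convergence in law to a vector $S$ with characteristic function $e^\psi$.

For an integer $r\ge1$, replacing $n$ by $rn$ and $\theta_{ij}$ by $r^{1/\beta_{ij}}\theta_{ij}$ leaves $f_n$ unchanged. Hence $\psi((r^{1/\beta_{ij}}\theta_{ij}))=r\psi(\theta)$. A sum of $r$ independent copies of $S_{ij}$ therefore has the law of $r^{1/\beta_{ij}}S_{ij}$, so $S_{ij}$ is $\beta_{ij}$-stable.

\emph{Non-degeneracy.} Let $\theta$ have a single nonzero entry, at $(i,i)$, and identify $\theta$ with that entry. It suffices to show that $\operatorname{Re}\psi$ is negative somewhere. If the pair is light, conditional Gaussianity and \eqref{eq:gauss} give
\[
\Var\sum_{t=1}^mX_{t,i}^2\ge2\sum_{t,t'=1}^m\E\big[\Cov(X_{t,i},X_{t',i}\mid\mathcal M)^2\big]\ge2mC_{ii}^2 .
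\]
So $\psi(\theta)\le-C_{ii}^2\theta^2$.

If the pair is heavy, put $G(x)=\sum_{t=1}^mx_{t,i}^2$ and $\Omega_t=\{|X_{t,i}|^{\alpha_i}>n\}$. The function $\int_0^2(1-\cos\theta G)\,d\theta=2-\sin(2G)/G$ is nonnegative, and is at least $1$ where $G\ge1$. By \eqref{eq:psi} and \eqref{eq:ext},
\[
-\int_0^2\operatorname{Re}\psi_m(\theta)\,d\theta\ge\limsup_n\,n\Pb(\Omega_1\cup\dots\cup\Omega_m).
\]
We have $n\Pb(\Omega_t)\to2c_i$. For $t\ge1$, Markov's inequality and \eqref{eq:coup} give
\[
n\Pb(\Omega_0\cap\Omega_t)\le Kn^{1-s}\E[1+\rho^tW^s;\,W>n]\le K(n^{-s}+\rho^t).
\]
The second moment inequality $\Pb(\bigcup_t\Omega_t)\ge(\sum_t\Pb(\Omega_t))^2/\sum_{t,t'}\Pb(\Omega_t\cap\Omega_{t'})$ shows that the upper limit above is at least $m/K$, with $K$ independent of $m$. Dividing by $m$ and letting $m\to\infty$, we obtain $\int_0^2\operatorname{Re}\psi(\theta)\,d\theta<0$.
\end{proof}

\begin{example}[\textbf{ID and Similarity BEKK-ARCH}]
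In these two classes of PW the marginals share one tail index $\alpha$, so $\alpha_{ij}=\alpha/2$. For $2<\alpha<4$, PW left the verification of their variance condition open, except for the scalar model. Under \eqref{eq:mom} and Condition M, Theorem \ref{thm:main} applies without it: $n^{1-2/\alpha}(\Gamma_n-\E\Gamma_n)$ has a limit with $\alpha/2$-stable entries. $\square$
\end{example}

\section{Concluding remarks}\label{sec:concl}

The limit theorem rests on the identity \eqref{eq:key} and the coupling estimate \eqref{eq:coup}. Lemma \ref{lem:rec} uses only stationarity, the Markov property and the coupling, so it holds for any stationary causal iteration of i.i.d.\ random maps. Formula \eqref{eq:psi} also shows that the entries of $S$ with $\alpha_{ij}>2$ are jointly Gaussian and independent of the others. As in PW, off-diagonal limits may be degenerate, and the boundary values $\alpha_{ij}\in\{1,2\}$ are not treated.

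\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bartkiewicz, K., A. Jakubowski, T. Mikosch, and O. Wintenberger (2011): Stable limits for sums of dependent infinite variance random variables. \emph{Probab. Theory Related Fields} 150, 337--372.
\item Basrak, B. and J. Segers (2009): Regularly varying multivariate time series. \emph{Stochastic Process. Appl.} 119, 1055--1080.
\item Breiman, L. (1965): On some limit theorems similar to the arc-sin law. \emph{Theory Probab. Appl.} 10, 323--331.
\item Damek, E. (2021): Stochastic recurrence equation with diagonal matrices. arXiv:2106.11243.
\item Davis, R. A. and T. Hsing (1995): Point process and partial sum convergence for weakly dependent random variables with infinite variance. \emph{Ann. Probab.} 23, 879--917.
\item Davis, R. A. and T. Mikosch (1998): The sample autocorrelations of heavy-tailed processes with applications to ARCH. \emph{Ann. Statist.} 26, 2049--2080.
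\item Engle, R. F. and K. F. Kroner (1995): Multivariate simultaneous generalized ARCH. \emph{Econometric Theory} 11, 122--150.
\item Gao, Z., Y. Guivarc'h, and \'E. Le Page (2015): Stable laws and spectral gap properties for affine random walks. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 51, 319--348.
\item Goldie, C. M. (1991): Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1, 126--166.
\item Jakubowski, A. (1993, 1997): Minimal conditions in $p$-stable limit theorems, I and II. \emph{Stochastic Process. Appl.} 44, 291--327, and 68, 1--20.
\item Kesten, H. (1973): Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131, 207--248.
\item Matsui, M., T. Mikosch, and O. Wintenberger (2023): Self-normalized partial sums of heavy-tailed time series. arXiv:2303.17221.
\item Mentemeier, S. and O. Wintenberger (2022): Asymptotic independence ex machina: extreme value theory for the diagonal SRE model. \emph{J. Time Series Anal.} 43; arXiv:1907.10379.
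\item Mikosch, T. and O. Wintenberger (2014): The cluster index of regularly varying sequences with applications to limit theory for functions of multivariate Markov chains. \emph{Probab. Theory Related Fields} 159, 157--196.
\item Mirek, M. (2011): Heavy tail phenomenon and convergence to stable laws for iterated Lipschitz maps. \emph{Probab. Theory Related Fields} 151, 705--734.
\item Pedersen, R. S. and O. Wintenberger (2018): On the tail behavior of a class of multivariate conditionally heteroskedastic processes. \emph{Extremes} 21, 261--284; arXiv:1701.05091.
\item Wu, W. B. and X. Shao (2004): Limit theorems for iterated random functions. \emph{J. Appl. Probab.} 41, 425--436.
\end{list}

\appendix
\section{Appendix: removing the VSRV assumption}

This appendix is needed only if the process is not assumed to be VSRV. The argument uses renewal potentials, as in Kesten (1973) and Goldie (1991), and an argument of Choquet--Deny type for homogeneity. Its last step is in the manner of Breiman (1965). For diagonal matrices, VSRV and the asymptotic independence in Step 4 are due to Mentemeier and Wintenberger (2022) and Damek (2021).

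\begin{prop}\label{prop:auto}
For the stationary solution of \eqref{eq:bekk}, \eqref{eq:mom} and Condition M imply Condition V.
\end{prop}

\begin{proof}
Let $R_t=|(m_{1t},\dots,m_{lt})|$. Then $R_t^2\sim\chi^2_l$, and $R_t$ is independent of $M_t/R_t$.

In Steps 1--3 we fix $i$ and put $a=\alpha_i$, $\bar X_t=P_iX_t$, $\bar M_t=P_iM_t$ and $\bar\Pi_k=P_i\Pi_k$. By Lemma \ref{lem:contr}, $\bar X_1=\bar M_1\bar X_0+P_iQ_1$ and $\bar\Pi_k=\bar M_k\cdots\bar M_1$ on $V_i$. We show that the measures
\[
\nu_x=x^a\,\Pb(\bar X_0/x\in\cdot)
\]
converge vaguely on $V_i\setminus\{0\}$ as $x\to\infty$.

\emph{Step 1: two bounds.} We claim that
\begin{equation}\label{eq:pot}
\sum_{k\ge0}\Pb(\|\bar\Pi_k\|>y)\le Ky^{-a}\quad(y>0),\qquad \sum_{k=1}^n\E\|\bar\Pi_k\|^a\le Kn .
\end{equation}
Let $L_k=\|P_iM_0\cdots M_{1-k}\|$, which has the law of $\|\bar\Pi_k\|$. Applying \eqref{eq:gauss} to an orthonormal basis of $V_i$ gives $\Pb(\sup_kL_k>y)\le Ky^{-a}$. After the first visit of $(L_k)$ to $(y,2y]$, a further visit requires the product of the new factors $\bar M_t$ to have norm above $1/2$. The expected number of visits is therefore at most $Ky^{-a}\sum_k\Pb(L_k>1/2)$, and this series converges by Lemma \ref{lem:contr}. Summing over the intervals $(2^jy,2^{j+1}y]$, $j\ge0$, gives the first bound.

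For the second, let $b=2\vee\E\|\bar M_1\|^{2a}$, so that $\E L_k^{2a}\le b^n$ for $k\le n$. Take expectations in
\[
L_k^a\le1+\int_1^{b^n}\mathbf 1\{L_k^a>y\}\,dy+b^{-n}L_k^{2a},
\]
sum over $k\le n$, and use the first bound.

\emph{Step 2: subsequential limits are homogeneous.} Since $\nu_x(|z|>y)\le Ky^{-a}$ for all $x,y>0$, there is a sequence $x_n\to\infty$ along which $\nu_{x_n}\to\nu$ vaguely. The limit obeys the same bound. Moreover $\nu_{x_n}(h)\to\nu(h)$ for continuous $h$ with
\begin{equation}\label{eq:class}
|h(z)|\le K(1\wedge|z|^{a+1}).
\end{equation}
By the Arzel\`a--Ascoli theorem, this convergence is uniform over locally equicontinuous families satisfying \eqref{eq:class} with a common $K$.

Put $\mathcal Th(z)=\E h(\bar M_1z)$ and $\epsilon=1\wedge(a/2)$. Suppose that $h$ is $\nu_x$-integrable for every $x$, vanishes for $|z|\le\delta/2$, and satisfies
\begin{equation}\label{eq:hold}
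|h(z)-h(z')|\le K|z-z'|^\epsilon(|z|\vee|z'|)^{a-\epsilon}.
\end{equation}
With $J=|\bar X_1|\vee|\bar M_1\bar X_0|$, stationarity gives
\begin{equation}\label{eq:inv}
|\nu_x(h)-\nu_x(\mathcal Th)|\le K\,\E\big[|Q_1|^\epsilon J^{a-\epsilon};\,J>\delta x/2\big]\to0,\qquad x\to\infty,
\end{equation}
where $K$ is the constant in \eqref{eq:hold}. The expectation is finite because $\bar X_0$ is independent of $(M_1,Q_1)$ and $\E|\bar X_0|^{a-\epsilon}<\infty$.

From now on, $f$ is a Lipschitz function with compact support in $\{|z|\ge\delta\}$ for some $\delta>0$. It satisfies \eqref{eq:hold}, and $\mathcal Tf$ satisfies \eqref{eq:class}. So $\nu(f)=\nu(\mathcal Tf)$ for every such $f$. Thus $\nu$ is invariant, and $\nu(f)=\nu(\mathcal T^kf)$ for all $k$.

Write $\bar\Pi_k=\varrho\,\Theta$, where $\varrho=R_1\cdots R_k$ is independent of $\Theta$, and put $h_k(r)=r^{-a}\int\E f(r\Theta z)\,\nu(dz)$. Then $|h_k|\le K\E\|\Theta\|^a$, and for $y>0$ invariance gives
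\[
\nu(f)=\E[\varrho^ah_k(\varrho)],\qquad y^a\nu(f(\cdot/y))=\E[\varrho^ah_k(\varrho/y)].
\]
Under the probability with density $\varrho^a/\E\varrho^a$, the variables $R_1^2,\dots,R_k^2$ are i.i.d.\ $\chi^2_{l+a}$. Dividing each of them by $\zeta=y^{2/k}$ turns $\varrho$ into $\varrho/y$. The relative entropy between the two joint laws is $\frac k2(l+a)(\zeta-1-\log\zeta)=O(1/k)$. By Pinsker's inequality, for fixed $y$,
\[
|\nu(f)-y^a\nu(f(\cdot/y))|\le Kk^{-1/2}\,\E\varrho^a\,\E\|\Theta\|^a=Kk^{-1/2}\,\E\|\bar\Pi_k\|^a .
\]
By \eqref{eq:pot}, the right side tends to $0$ along a subsequence of $k$. Hence $y^a\nu(f(\cdot/y))=\nu(f)$.

\emph{Step 3: convergence.} For $y\ge1$ let $G_y(z)=y^a\sum_{k\ge0}\E f(\bar\Pi_kz/y)$. Lemma \ref{lem:contr} gives $|G_y(z)|\le K_y|z|^{a/2}$, so $G_y$ is $\nu_x$-integrable. With $v=|z|\vee|z'|$, the first bound in \eqref{eq:pot} gives
\[
|G_y(z)-G_y(z')|\le Ky^{a-\epsilon}|z-z'|^\epsilon\sum_k\E\big[\|\bar\Pi_k\|^\epsilon;\,\|\bar\Pi_k\|\ge\delta y/v\big]\le K|z-z'|^\epsilon v^{a-\epsilon}.
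\]
So $G_y$ satisfies \eqref{eq:hold} and $|G_y(z)|\le K|z|^a$, uniformly in $y$. The same holds for $\chi G_y$, where $\chi$ is a Lipschitz function equal to $0$ on $\{|z|\le\delta/2\}$ and to $1$ on $\{|z|\ge\delta\}$.

We have $G_y-\mathcal TG_y=y^af(\cdot/y)$, and $\chi=1$ on the support of this function. Therefore
\[
y^af(\cdot/y)=\chi G_y-\mathcal T(\chi G_y)+E_y,\qquad E_y(z)=\E\big[(\chi(\bar M_1z)-\chi(z))\,G_y(\bar M_1z)\big].
\]
The family $(E_y)_{y\ge1}$ is locally equicontinuous. It satisfies \eqref{eq:class} uniformly, because only $|\bar M_1z|<\delta$ contributes when $|z|\ge\delta$, and only $|\bar M_1z|>\delta/2$ contributes when $|z|\le\delta/2$.

Integrate the last identity against $\nu_{x_n}$ and apply \eqref{eq:inv} to $\chi G_y$. This shows that
\[
\nu_{x_ny}(f)=y^a\nu_{x_n}(f(\cdot/y))
\]
converges as $n\to\infty$, \emph{uniformly} in $y\ge1$. By Step 2, the limit is $\nu(f)$ for each $y$. Hence $\sup_{x\ge x_n}|\nu_x(f)-\nu(f)|\to0$, and $\nu_x\to\nu$ vaguely.

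\emph{Step 4: different indices are asymptotically independent.} Let $\alpha_i\neq\alpha_j$, and put $\Lambda_i=\|P_i\Pi_k\|^{\alpha_i}$ for a fixed $k\ge1$. In $X_k=\Pi_kX_0+B_k$, the vector $B_k$ has moments of all orders. By stationarity and the tail bound on $W$, for $\delta>0$,
\[
\limsup_n\,n\Pb\big(|P_iX_0|^{\alpha_i}>\delta n,\ |P_jX_0|^{\alpha_j}>\delta n\big)\le K\E[\Lambda_i\wedge\Lambda_j]\le K\E\sqrt{\Lambda_i\Lambda_j},
\]
with $K$ independent of $k$. Factor out $R_1\cdots R_k$, apply Cauchy--Schwarz to what remains, and use \eqref{eq:pot}:
\[
\E\sqrt{\Lambda_i\Lambda_j}\le\tau^k\sqrt{\E\Lambda_i\,\E\Lambda_j}\le Kk\tau^k,\qquad
\tau=\frac{\E R_1^{(\alpha_i+\alpha_j)/2}}{\sqrt{\E R_1^{\alpha_i}\,\E R_1^{\alpha_j}}}.
\]
Since $R_1$ is not constant and $\alpha_i\ne\alpha_j$, we have $\tau<1$. Letting $k\to\infty$ shows that the upper limit is $0$.

\emph{Step 5: conclusion.} The projection $P_i$ depends only on $\alpha_i$. Let $\Xi_n$ have one block $n^{-1/\alpha_i}P_iX_0$ for each distinct value of $\alpha_i$. By Steps 3 and 4, $n\Pb(\Xi_n\in\cdot)$ converges vaguely, to the sum of the limits found on the separate blocks. Moreover,
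\[
(D_nX_t)_i=e_i^\T\Pi_t\,(n^{-1/\alpha_i}P_iX_0)+n^{-1/\alpha_i}B_{t,i}.
\]
Let $g$ be continuous with compact support in $\R^{dm}\setminus\{0\}$. Since $n\Pb(|D_nB_t|>\delta)\to0$ for every $\delta>0$, uniform continuity of $g$ lets us drop the terms $B_{t,i}$ in $n\E g(\mathbf X_{n,m})$, with an error $o(1)$. Averaging over $\Pi_1,\dots,\Pi_m$ then leaves $n\E\tilde g(\Xi_n)$, where $\tilde g$ is continuous. By Markov's inequality, $|\tilde g(z)|\le K(1\wedge\max_i|z_{(i)}|^{2\alpha_i})$, where $z_{(i)}$ is the block belonging to $\alpha_i$. Hence $n\E\tilde g(\Xi_n)$ converges, as in \eqref{eq:ext}. This is Condition V.
\end{proof}

\end{document}
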